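# A Randomized Nonmonotone Search for the Global Minimization of Functions with a Convex Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Palomares, González-Castaño and Burguillo-Rial proved that limit points of the blocked points of a nonmonotone derivative-free search satisfy necessary conditions for a local minimum. This paper strengthens the conclusion to a global one, with a polynomial bound on the work. Let $f$ be a Borel function, bounded below, on a convex body in $\mathbb R^n$ that can be sampled uniformly. Suppose that $f$ lies below an unknown continuous convex function $g$ of oscillation at most $V$, and that the sublevel sets of $g$ fill at least a fraction $\kappa$ of the volume of those of $f$. Given $V$ and $\kappa$, a randomized nonmonotone search reaches the value $\min g+\varepsilon$ with high probability. When $\min g=\inf f$, this is global minimization. With coordinate directions, the number of evaluations is linear in $1/\kappa$, which is optimal, and polynomial in $n$, $\log(V/\varepsilon)$ and a bound on the elongation of the sublevel sets of $g$. With directions taken from a population, it is polynomial in $n$, $1/\kappa$ and $\log(V/\varepsilon)$ alone. Neither bound depends on the number or the depth of the local minima of $f$.

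**Key words:** Convex majorant, Derivative-free, Evaluation complexity, Global optimization, Nonmonotone

## 1. Introduction

We minimize a function $f$, known only through its values, on a convex body $S\subset\mathbb R^n$. García-Palomares, González-Castaño and Burguillo-Rial (2006), hereafter GGB, study a search along a finite positive spanning set $D$. A trial point is accepted if its value lies sufficiently below a reference value, and the current point is *blocked* if no trial point is accepted. Their Theorem 2 concerns a limit point $x$ of blocked points. If $f$ is strictly differentiable at $x$, then $\nabla f(x)=0$. If $f$ is convex near $x$, then $x$ satisfies the zero-order necessary condition

**ZONC:** $f'(x,d)\ge0$ for all $d\in D$.

The aim of GGB is the set of global minimizers, and their experiments show nonmonotone steps leading out of local minima. The theorem does not reach that set, even for convex functions. For instance, $\max(|x^1|,|x^2|)$ satisfies ZONC at $(1,1)$ for the coordinate directions.

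We prove a global version for a class much larger than the convex functions. Say that $f$ has a *convex core of share* $\kappa$ if some convex $g\ge f$ satisfies
$$\operatorname{vol}\{g\le t\}\ \ge\ \kappa\operatorname{vol}\{f\le t\}\qquad\text{for all }t>\min g. \tag{1}$$
Convex functions have share 1. In general, the remaining part of each sublevel set of $f$ is restricted only in volume. It may have any number of components, bottlenecks and deep wells.

Under assumptions A1–A3 below, Theorems 6 and 8 show that, with high probability, every blocked point has a value within twice the current decrease threshold of $\min g$, or lower. If $V$ bounds the oscillation of $g$, the value $\min g+\varepsilon$ is reached after

- $\tilde O(n^{10}\rho^2\kappa^{-1})$ evaluations with coordinate directions, where $\rho$ bounds the elongation of the sublevel sets of $g$ above $\min g+\varepsilon/8$;
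- $\tilde O(n^{16}\kappa^{-7})$ evaluations with directions taken from a population, whatever the shape of those sets.

The conclusions of GGB remain valid for our algorithm at interior limit points. Convergence in the limit to a global minimum is easy to obtain by uniform sampling, so the substance of the result is the polynomial bound. The price is randomization and knowledge of bounds for $V$ and $\kappa$.

Section 2 reviews earlier work and proves the theorem for coordinate directions. Section 3 treats the population algorithm. Section 4 gives examples and a lower bound, and Section 5 contains final remarks.

Superscripts on vectors denote components, $e_1,\dots,e_n$ are the coordinate vectors, and $R$ is the diameter of $S$. Volumes $|A|$ and integrals refer to Lebesgue measure normalized by $|S|=1$. The *elongation* of a convex body is its diameter divided by its inradius. The symbol $\tilde O$ hides a fixed power of $\log(2nV/(\varepsilon\beta))$, where $\beta$ is the failure probability, and of $\log\rho$ where $\rho$ occurs. It hides nothing that depends on $\kappa$.

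## 2. Local Search

The guarantees closest to ours fall into four groups.

*Direct search.* Dense sets of directions give Clarke stationarity (Audet and Dennis, 2006), and a covering step gives local minimality (Audet et al., 2024). Both results are asymptotic. For a nonmonotone rule, Ding et al. (2026) bound the work needed to make the gradient of a smooth function small.

*Convex and nearly convex functions.* Convex functions can be minimized from polynomially many values (Protasov, 1996). So can functions uniformly within $O(\varepsilon/n)$ of a convex one (Belloni et al., 2015, building on Applegate and Kannan, 1991). The admissible uniform error is known up to logarithms (Li and Risteski, 2016; Pasechnyuk-Vilensky et al., 2023), and Mangoubi and Vishnoi (2018) let it grow with the function value. All these results bound the error at every point.

*Populations and tempering.* Polynomial bounds are known for "go with the winners" (Aldous and Vazirani, 1994), for tempering (Woodard et al., 2009; Ge et al., 2018), and for sequential Monte Carlo (Lee and Santana-Gijzen, 2024). They assume that the whole landscape is a tree, or that it decomposes into parts that all mix rapidly.

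*Partial equilibrium.* Cheng et al. (2023) and Liu et al. (2024) show that a slowly mixing chain still equilibrates inside well connected regions. This idea is the closest to our Lemma 4. We must show, in addition, that the relevant region is reached.

We know of no earlier polynomial bound under (1) alone. The ingredients of our algorithm do have precedents. The walk on a ladder of levels is simulated tempering (Marinari and Parisi, 1992) in the form used by diffusive nested sampling (Brewer et al., 2011). Regeneration at the top level is in Geyer and Thompson (1995), and lowering the weight of a much visited level is the idea of Wang and Landau (2001). The analysis uses Rayleigh's principle that adding conductors cannot increase resistance (Doyle and Snell, 1984).

We take $D=\{\pm e_1,\dots,\pm e_n\}$ and assume:

**A1.** $f:S\to\mathbb R$ is Borel and bounded below. We can test membership in $S$ and draw uniform points from it.

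**A2.** There is a continuous convex $g\ge f$ on $S$ with $g\le g^*+V$, where $g^*=\min_S g$.

**A3.** For some $\kappa\in(0,1]$ and $\varepsilon_0\ge0$, we have $|\{g\le t\}|\ge\kappa|\{f\le t\}|$ for all $t>g^*+\varepsilon_0$.

Condition (1) is the case $\varepsilon_0=0$. The algorithm knows $V$ and $\kappa$, but not $g$, $g^*$ or $\varepsilon_0$.

Table I is the scheme of GGB with one further attempt before a point is declared blocked. That attempt, SEARCH$(\sigma,\nu)$, is the nonmonotone part. It either returns a point of value at most $\sigma+\nu$ or gives up.

**Table I.** Outer algorithm

```
Input: x_1 ∈ S, V, κ, β ∈ (0,1).   Set ν_1 = V/2.
FOR i = 1, 2, ...
  τ_i = R·sqrt(ν_i/V)
  Look for y ∈ S with f(y) ≤ f(x_i) − ν_i,
    first among the points x_i + τ_i d, d ∈ D,
    then by up to ⌈log_4(i(i+1)/β)⌉ independent calls
    of SEARCH(f(x_i) − 2ν_i, ν_i)
  IF y is found:  x_{i+1} = y,    ν_{i+1} = ν_i       success
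  ELSE            x_{i+1} = x_i,  ν_{i+1} = ν_i/2     x_i is blocked
```

SEARCH uses a ladder of reference values
$$\varphi_k=\sigma+V\theta^k,\qquad \theta=1-\frac1{2n},\qquad 0\le k\le m,$$
where $m$ is the least integer with $V\theta^m\le\nu$. Thus $1\le m\le1+2n\ln(V/\nu)$. Put $K_0=S$ and $K_k=\{x\in S:f(x)\le\varphi_k\}$ for $k\ge1$. Call $(\sigma,\nu)$ *admissible* if $\sigma\ge g^*$ and $\nu\ge2\varepsilon_0$.

**LEMMA 1.** *For admissible $(\sigma,\nu)$, the sets $C_k=\{g\le\varphi_k\}$ are nested convex bodies with $C_0=S$ and*
$$C_k\subset K_k,\qquad |C_k|\ge\kappa|K_k|,\qquad |C_k|\ge|C_{k-1}|/2\qquad(1\le k\le m). \tag{2}$$

*Proof.* A2 gives $C_0=S$ and $C_k\subset K_k$. Since $\varphi_k>\sigma+\theta\nu\ge g^*+\varepsilon_0$, A3 gives the second relation. Let $x^*$ minimize $g$. On $x^*+\theta(C_{k-1}-x^*)$ we have $g\le(1-\theta)\sigma+\theta\varphi_{k-1}=\varphi_k$. Finally $\theta^n\ge1/2$. □

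We now define the walk. Fix a deepest level $j\le m$, positive weights $w_0=1,w_1,\dots,w_j$, and symmetric step distributions $Q_1,\dots,Q_j$ on $\mathbb R^n$. Let $Q_0$ be the zero step. A state is a pair $(x,k)$ with $0\le k\le j$ and $x\in K_k$. One step makes one of three proposals, each with probability $1/3$:

- draw $d$ from $Q_k$, and move to $(x+d,k)$ if $x+d\in K_k$;
- for $k'=k-1$ or for $k'=k+1$, move to $(x,k')$ with probability $\min(1,w_{k'}/w_k)$, provided this pair is a state.

Otherwise the walk stays where it is. The first proposal accepts any point below the reference value, as in GGB. The difference is that our reference value may rise again, which their assumption A5 forbids.

The transition kernel $P$ is reversible for the measure $\mu(A\times\{k\})=w_k|A|$. For a bounded function $u$ of the state, write $u_k=u(\cdot,k)$. The energy $\mathcal E(u)=\int u\,(u-Pu)\,d\mu$ equals $\sum_{k=1}^j(H_k+G_k)$, where
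$$H_k=\frac{w_k}6\,\mathcal H(u_k;K_k,Q_k),\qquad G_k=\frac{\min(w_{k-1},w_k)}3\int_{K_k}(u_k-u_{k-1})^2,$$
$$\mathcal H(v;C,Q)=\mathbb E_{d\sim Q}\int_{C\cap(C-d)}\big(v(x+d)-v(x)\big)^2\,dx .$$

An *excursion* starts at $(x,0)$, with $x$ uniform in $S$, and ends after the first step that leaves it at level 0. In a *$\gamma$-halted* excursion, every step that ends away from level 0 is followed, with probability $\gamma/(1+\gamma)$, by a halt at the current state. The *cost* of a procedure is its number of uniform draws and steps. Each of these uses at most one evaluation of $f$.

**LEMMA 2.** *Let $j\ge1$.*

(a) *An excursion visits level $k\ge1$ at most $w_k|K_k|$ times on average.*

(b) *It reaches level $j$ with probability $\mathcal E(u)$, for some bounded $u$ with $u_0=0$ and $u_j=1$.*

(c) *There is a function $h$ with values in $[0,1]$ and $h_0=1$ such that a $\gamma$-halted excursion halts in a set $A$ of states away from level 0 with probability $\gamma\int_Ah\,d\mu$. Moreover,*
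$$\mathcal E(1-h)\le\frac\gamma4\sum_{k=1}^jw_k|K_k|.$$

*Proof.* Let $T_0$ be the hitting time of level 0. The starting law of an excursion is $\mu$ restricted to level 0. By reversibility, the probability that the excursion is still running and lies in $A$ after $i$ steps is
$$\int_A\Pr\nolimits_z(T_0=i)\,d\mu(z). \tag{3}$$
Summing over $i$ proves (a). In particular, excursions end almost surely.

For (b), let $h(z)$ be the probability of reaching level 0 before level $j$ from $z$, and let $u=1-h$. Then $h_0=1$, $h_j=0$, and $h=Ph$ on the other levels. Hence $\mathcal E(u)=\mathcal E(h)=\int_S(1-Ph)(x,0)\,dx$, which is the probability in question.

For (c), put $s=1/(1+\gamma)$ and $h(z)=\mathbb E_z s^{T_0}$. The probability of halting in $A$ after step $i$ is (3) times $s^{i-1}(1-s)=\gamma s^i$. Summing gives the first claim. Away from level 0 we have $h=sPh$, so $u=1-h$ satisfies $u-Pu=\gamma h$ there. Since $u_0=0$, we get $\mathcal E(u)=\gamma\int h(1-h)\,d\mu$. The bound follows from $h(1-h)\le1/4$. □

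For $\lambda\ge1$, call a step distribution $Q$ *$\lambda$-adapted* to $C$ if there is a Borel set $C'\subset C$ with $|C'|\ge\frac78|C|$ such that, for all bounded Borel $v$,
$$\min_{a\in\mathbb R}\int_{C'}(v-a)^2\le\lambda\,\mathcal H(v;C,Q).$$

We verify this with the inequality of Payne and Weinberger (1960); see Bebendorf (2003) for a proof in all dimensions. It states that a Lipschitz function $v$ with mean $a$ on a convex body of diameter $\Lambda$ satisfies $\int(v-a)^2\le(\Lambda/\pi)^2\int\|\nabla v\|^2$ over that body.

**LEMMA 3.** *Let $d_1,\dots,d_n$ be a basis, and let $C'$ and $C$ be convex bodies with $C'+\sum_i[0,1]d_i\subset C$. Let $\Lambda$ bound the Euclidean diameter of $C'$ in the coordinates of this basis. Let $U_i$ be the law of $td_i$, with $t$ uniform in $[0,1]$. Then every bounded Borel $v$ satisfies*
$$\min_a\int_{C'}(v-a)^2\le(2n+\Lambda^2)\sum_{i=1}^n\mathcal H(v;C,U_i).$$

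*Proof.* After a linear change of variables, $d_i=e_i$. Write $\mathcal H_i=\mathcal H(v;C,U_i)$, and let $\bar v(x)$ be the mean of $v(x+\xi)$ over $\xi\in[0,1]^n$.

For $x\in C'$, the difference $v(x+\xi)-v(x)$ is a sum of $n$ increments between points of $C$. The $i$th increment has direction $e_i$ and length $\xi^i$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\int_{C'}(\bar v-v)^2\le n\sum_i\mathcal H_i.$$

The function $\bar v$ is Lipschitz. Almost everywhere, $\partial_i\bar v(x)$ is the mean of $v(x+\xi+e_i)-v(x+\xi)$ over the face $\xi^i=0$ of the cube. Therefore
$$\int_{C'}(\partial_i\bar v)^2\le\int_{C\cap(C-e_i)}\big(v(y+e_i)-v(y)\big)^2dy\le4\mathcal H_i .$$
For the last step, split the increment at $y+te_i\in C$ and average over $t\in[0,1]$.

By Payne–Weinberger, $\int_{C'}(\bar v-a)^2\le4(\Lambda/\pi)^2\sum_i\mathcal H_i$ for some $a$. Combining the estimates gives the constant $2n+8\Lambda^2/\pi^2\le2n+\Lambda^2$. □

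The next lemma is the reason that $f$ may be arbitrary outside the core.

**LEMMA 4.** *Assume (2), and let $0<\omega\le1$. Suppose that $w_k|C_k|\ge\omega$ and that $Q_k$ is $\lambda$-adapted to $C_k$, with subset $C'_k$, for $1\le k\le j$. Then every bounded $u$ with $u_0=0$ satisfies*
$$\int_{C'_j}u_j^2\le\frac{228\,j\lambda}{\omega}\,\mathcal E(u)\,|C_j|.$$

*Proof.* Put $C'_0=S$ and $a_0=H_0=0$. Replacing $K_k$ by its subset $C_k$ can only decrease $\mathcal H$. So there are numbers $a_k$ with
$$\int_{C'_k}(u_k-a_k)^2\le6\lambda H_k|C_k|/\omega. \tag{4}$$

For $k\ge1$, let $A_k=C'_k\cap C'_{k-1}$. By (2),
$$|A_k|\ge|C_k|-\tfrac18|C_k|-\tfrac18|C_{k-1}|\ge\tfrac12|C_k|.$$
Also $\min(w_{k-1},w_k)\ge\omega/|C_{k-1}|\ge\omega/(2|C_k|)$, so $\int_{A_k}(u_k-u_{k-1})^2\le6G_k|C_k|/\omega$.

On $A_k$, write $a_k-a_{k-1}=(a_k-u_k)+(u_k-u_{k-1})+(u_{k-1}-a_{k-1})$. Squaring and integrating gives
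$$(a_k-a_{k-1})^2\le(36\lambda H_k+36G_k+72\lambda H_{k-1})/\omega .$$
The right sides sum to at most $108\lambda\mathcal E(u)/\omega$. By Cauchy–Schwarz, $a_j^2\le108\,j\lambda\mathcal E(u)/\omega$. The lemma now follows from (4) and $u_j^2\le2a_j^2+2(u_j-a_j)^2$. □

By Lemmas 2 and 4, an excursion reaches the bottom with reasonable probability if no weight is too small. By Lemma 2(a), it is short on average if no weight is too large. Table II therefore starts with large weights and halves those of much visited levels.

This version of SEARCH needs a bound $\rho$ on the elongation of all sets $\{g\le t\}$ with $t\ge g^*+\nu/2$. One can always take $2V/\nu$ times the elongation of $S$, since these sets contain a copy of $S$ scaled by $\nu/(2V)$. Put
$$\ell=1+\lceil m/n+\log_2(8n^{3/2}\rho^2)\rceil .$$
Let $Q$ be the law of $t2^{-l}Rd$, where $d\in D$, $l\in\{0,\dots,\ell-1\}$ and $t\in[0,1]$ are independent and uniform.

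**Table II.** SEARCH$(\sigma,\nu)$ with coordinate directions

```
λ = 516 ρ² n⁴ ℓ,   M = ⌈2400 λ m³/κ⌉,   B = 16 m M
w_k = 2^k,  Q_k = Q,  b_k = 0   for 1 ≤ k ≤ m
REPEAT
  Run an excursion on levels 0,...,m. After each step, at state (x,k):
    IF k = m:  RETURN x
    IF 0 < k < m:
      b_k = b_k + 1
      IF b_k = B:  w_k = w_k/2,  b_k = 0,  abandon this excursion
Give up as soon as the cost would exceed m²B.
```

**PROPOSITION 5.** *Table II costs $O(\rho^2n^4\ell m^6/\kappa)$. Under A1–A3, for admissible $(\sigma,\nu)$, it returns a point of $K_m$ with probability at least $3/4$.*

*Proof.* The cost bound is the budget $m^2B$.

*The steps are adapted.* Let $C_k$ contain a ball of centre $c$ and maximal radius $r$. Since $|C_k|\ge2^{-m}$ and $S$ has inradius at least $R/\rho$, the diameter of $C_k$ is at least $2^{-m/n}R/\rho$. Hence $2^{-m/n}R/\rho^2\le r\le R$. By the choice of $\ell$, one of the scales $\tau=2^{-l}R$ satisfies
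$$r/(16n^{3/2})<\tau\le r/(8n^{3/2}).$$
The body $C'=c+(1-\frac1{8n})(C_k-c)$ has $|C'|\ge\frac78|C_k|$ and $C'+[0,\tau]^n\subset C_k$. Apply Lemma 3 with $d_i=\tau e_i$ and $\Lambda=16\rho n^{3/2}$. As $Q\ge(2n\ell)^{-1}\sum_iU_i$, it shows that $Q$ is $\lambda$-adapted to $C_k$.

*Few halvings are wrong.* Ignore the budget for now. Call a halving of $w_k$ *wrong* if $w_k|K_k|<2$ just before it, and *right* otherwise. Initially $1\le w_k|K_k|\le2^k$, by (2). So level $k$ has at most $k$ right halvings, and $w_k|K_k|\ge1$ holds for all $k$ until the first wrong halving.

Weights are constant during an excursion. A wrong halving at level $k$ therefore requires $B$ visits to that level by excursions begun with $w_k|K_k|<2$. By Lemma 2(a), the first $M$ excursions make at most $2M$ such visits on average. Markov's inequality bounds the probability of any wrong halving during these excursions by $2mM/B=1/8$.

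*The bottom is reached.* Let $N$ be the index of the first excursion that reaches level $m$ or ends in a wrong halving, truncated at $M$. Imagine each abandoned excursion continued with its original weights. Call an excursion *lucky* if, with this continuation, it reaches level $m$.

Each excursion of index at most $N$ begins with $w_k|C_k|\ge\kappa$ for all $k$. By Lemma 2(b) and Lemma 4, its conditional probability of being lucky is at least
$$q=\frac{\kappa}{300\lambda m}.$$
A lucky excursion ends either at level $m$ or in a halving. Thus at most $m(m-1)/2+1\le m^2$ of the first $N$ are lucky. It follows that $q\,\mathbb EN\le m^2$, and so $\Pr(N=M)\le m^2/(qM)\le1/8$.

With probability at least $3/4$, then, level $m$ is reached within $M$ excursions and before any wrong halving. In that case level $k<m$ has been visited at most $(k+1)B$ times. The cost is at most $(m^2-1)B+2M\le m^2B$, within the budget. □

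**THEOREM 6 (Convergence).** *Run Table I with the search of Table II.*

(a) *Under A1 alone, $\nu_i\to0$. A limit point $x\in\operatorname{int}S$ of blocked points satisfies ZONC if $f$ is convex near $x$, and $\nabla f(x)=0$ if $f$ is strictly differentiable at $x$.*

*Under A1–A3, with a valid elongation bound supplied to each call, the following hold together with probability at least $1-\beta$.*

(b) *Every blocked point with $\nu_i\ge2\varepsilon_0$ satisfies $f(x_i)<g^*+2\nu_i$. In particular, if $\varepsilon_0=0$, $g^*=\inf f$ and $f$ is lower semicontinuous, then every limit point of $\{x_i\}$ is a global minimizer.*

(c) *For every $\varepsilon\in(0,V)$ with $\varepsilon\ge8\varepsilon_0$, an iterate with $f(x_i)\le g^*+\varepsilon$ is obtained within $5\log_2(4V/\varepsilon)$ iterations and*
$$\tilde O\big(n^{10}\rho^2/\kappa\big)$$
*evaluations. Here $\rho$ is the largest elongation bound supplied for $\nu_i>\varepsilon/4$.*

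*Proof.* (a) As $f$ is bounded below, each value of $\nu_i$ allows finitely many successes. So infinitely many points are blocked and $\nu_i\to0$. Along blocked points converging to $x$, we eventually have, for all $d\in D$,
$$\big(f(x_i+\tau_id)-f(x_i)\big)/\tau_i>-\nu_i/\tau_i\to0 .$$
Strict differentiability gives $\nabla f(x)^Td\ge0$ for all $d\in D$, so $\nabla f(x)=0$. Under local convexity, the quotient does not decrease when $\tau_i$ is replaced by a fixed small $\eta>\tau_i$. Passing to the limit gives $f(x+\eta d)\ge f(x)$, and hence ZONC.

(b) If $\nu_i\ge2\varepsilon_0$ and $f(x_i)\ge g^*+2\nu_i$, the calls of iteration $i$ are admissible. By Proposition 5, they all fail with conditional probability at most $\beta/(i(i+1))$. These bounds sum to $\beta$. So, with probability at least $1-\beta$, no such iteration is blocked. This is the first claim. The second follows because $f(x_i)$ is nonincreasing and $\nu_i\to0$.

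(c) Work on the same event. We claim that $f(x_i)\le g^*+4\nu_i$ as long as $f(x_i)>g^*+\varepsilon$. This holds for $i=1$ by A2. If both inequalities hold at $i$, then $\nu_i>\varepsilon/4\ge2\varepsilon_0$. A success preserves the claim. At a blocked point, (b) gives $f(x_i)<g^*+4\nu_{i+1}$. This proves the claim.

Hence $\nu_i$ takes fewer than $\log_2(4V/\varepsilon)$ values before the goal is met. Each value accounts for at most four successes and one blocked iteration. In these iterations $m=O(n\log(4V/\varepsilon))$ and $\ell=O(\log(4n\rho V/\varepsilon))$, so Proposition 5 gives the count. □

The hypothesis $g^*=\inf f$ is automatic if $\varepsilon_0=0$, $f$ is continuous, and the minimizers of $g$ form a null set. Indeed, A3 then makes the relatively open set $\{f<g^*\}$ null, and therefore empty.

## 3. Global Optimization Algorithm

For a general convex majorant, $\rho$ may grow like $1/\varepsilon$. We remove it by letting a population supply the directions. GGB use the difference between an individual and the worst one. We use differences of random pairs, as in differential evolution and its Markov chain version (ter Braak, 2006). The algorithm cannot tell which individuals lie in the core, but it is enough that some of them do.

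Table III builds the levels one at a time. Each level keeps its own population $\mathcal P_k$ of $p$ points. Its parameters are
$$J=\lceil\log_2(32m)\rceil,\quad p=\lceil8(n+1)J/\kappa\rceil,\quad \lambda=4100\,n^9p^2,\quad \gamma=\frac{\kappa^2}{30000\,\lambda m^2}.$$
We put $\gamma_0=1$ and $\gamma_k=\gamma$ for $k\ge1$.

**Table III.** SEARCH$(\sigma,\nu)$ with population directions

```
w_0 = 1
FOR k = 0, ..., m−1
  A trial yields a uniform point of S if k = 0. If k ≥ 1, it runs a
    γ-halted excursion on levels 0,...,k, and yields x if it halts at (x,k).
  A hit is a trial that yields a point of K_{k+1}.
  Make independent trials until p hits occur. Let N_k be the number of trials.
  P_{k+1} = the p points hit
  w_{k+1} = γ_k w_k N_k / p
  Q_{k+1} = law of t(y − y')/(8n²), with y, y' ∈ P_{k+1} and t ∈ [0,1]
            independent and uniform
RETURN a point of P_m
Give up as soon as the cost would exceed 384 p m²/(γκ²).
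```

**PROPOSITION 7.** *Table III costs $O(n^{12}m^4J^3/\kappa^7)$. Under A1–A3, for admissible $(\sigma,\nu)$, it returns a point of $K_m$ with probability at least $3/4$.*

*Proof.* The cost bound is the budget, which we ignore until the last step. Call level $k\ge1$ *sound* if $Q_k$ is $\lambda$-adapted to $C_k$ and
$$\frac1{2|K_k|}\le w_k\le\frac4{|C_k|}.$$
Condition on the earlier stages, and suppose that levels $1,\dots,k$ are sound. We show that level $k+1$ is sound except with probability $4\cdot2^{-J}$. Write $C=C_{k+1}$ and $K=K_{k+1}$.

*The trials cover the core.* For $k\ge1$, let $h$ be given by Lemma 2(c), and let $u=1-h$. Soundness gives $w_i|C_i|\ge\kappa/2$ and $w_i|K_i|\le4/\kappa$ for $1\le i\le k$. Hence $\mathcal E(u)\le\gamma m/\kappa$, and Lemma 4 yields
$$\int_{C'_k}u_k^2\le\frac{456\,\gamma\lambda m^2}{\kappa^2}|C_k|\le\frac{|C_k|}{64}.$$
By Cauchy–Schwarz, $\int_{C'_k}u_k\le|C_k|/8$. Since $0\le u\le1$ and $|C_k\setminus C'_k|\le|C_k|/8$, we get $\int_Cu_k\le|C_k|/4\le|C|/2$. Thus
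$$\int_Ch_k\ge|C|/2. \tag{5}$$
For $k=0$, (5) holds with $h_0=1$.

Put $I=\int_Kh_k$, so that $|C|/2\le I\le|K|$. A trial is a hit with probability $q=\gamma_kw_kI\ge\gamma\kappa/8$. The points hit are independent, with density $h_k/I$ on $K$.

*The new weight.* We use the Chernoff bounds for a binomial variable $X$: $\Pr(X\le a/2)\le e^{-a/8}$ if $\mathbb EX\ge a$, and $\Pr(X\ge2a)\le e^{-a/3}$ if $\mathbb EX\le a$. They give
$$\Pr(N_k>2p/q)\le e^{-p/8},\qquad \Pr\big(N_k<p/(2q)\big)\le e^{-p/6}.$$
Both are at most $2^{-J}$, since $p\ge16J$. Outside these events, $w_{k+1}=N_kq/(pI)$ lies in $[1/(2I),2/I]$. This gives the required bounds on $w_{k+1}$.

*The new directions.* By (2) and (5), each hit lies in $C$ with probability at least $\kappa/2$. So at least $(n+1)J$ hits lie in $C$, except with probability $e^{-(n+1)J/2}\le2^{-J}$. Given which hits lie in $C$, they are independent with density at most $2/|C|$. Split the first $(n+1)J$ of them into $J$ groups.

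Consider one group $y_0,\dots,y_n$, which is almost surely affinely independent. For $1\le i\le n$, let $F_i$ be the hyperplane through the points other than $y_i$. Let $b_i$ be the width of $C$ normal to $F_i$. Call the group *good* if
$$\operatorname{dist}(y_i,F_i)\ge b_i/(8n^2)\qquad\text{for }1\le i\le n .$$
Over any section parallel to $F_i$, the body $C$ contains two cones of total height $b_i$. So the section has $(n-1)$-dimensional volume at most $n\operatorname{vol}(C)/b_i$. The points within distance $b_i/(8n^2)$ of $F_i$ therefore fill at most a fraction $1/(4n)$ of $C$. Conditionally on the other points, $y_i$ lies among them with probability at most $1/(2n)$. A group is thus good with probability at least $1/2$, and some group is good except with probability $2^{-J}$.

For a good group, put
$$d_i=\frac{y_i-y_0}{8n^2},\qquad C'=y_0+\Big(1-\frac1{8n}\Big)(C-y_0).$$
Then $|C'|\ge\frac78|C|$. Also $C'+\sum_i[0,1]d_i\subset C$, because $y_0+\frac1n\sum_it_i(y_i-y_0)\in C$ for all $t_i\in[0,1]$. In the basis $(d_i)$, the $i$th coordinate of a difference of two points of $C$ has absolute value at most $8n^2b_i/\operatorname{dist}(y_i,F_i)\le64n^4$. So Lemma 3 applies with $\Lambda^2=4096n^9$. Since $Q_{k+1}\ge p^{-2}\sum_iU_i$, this law is $\lambda$-adapted to $C$.

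*Conclusion.* All levels are sound except with probability $4m2^{-J}\le1/8$. In a stage begun with sound levels, Lemma 2(a) bounds the mean cost of a trial by $2+4m/\kappa\le6m/\kappa$. By Wald's identity, the mean cost of that stage is at most $48pm/(\gamma\kappa^2)$. By Markov's inequality, the total cost of all such stages exceeds the budget with probability at most $1/8$. □

**THEOREM 8.** *If Table I uses the search of Table III, all assertions of Theorem 6 hold without any elongation bound, and the number of evaluations in (c) is $\tilde O(n^{16}/\kappa^7)$.*

*Proof.* Repeat the proof of Theorem 6 with Proposition 7 in place of Proposition 5. □

## 4. Examples and a Lower Bound

*Nearly convex functions.* Suppose that $g_0\le f\le g_0+\delta$ with $g_0$ continuous and convex. Take $g=g_0+\delta$, so that $g^*\le\inf f+\delta$ and $\{f\le t\}\subset\{g\le t+\delta\}$. For $t>g^*$, contracting the latter set towards a minimizer of $g$ by the factor $(t-g^*)/(t+\delta-g^*)$ maps it into $\{g\le t\}$. So A3 holds with $\kappa=e^{-n\delta/\varepsilon_0}$ for any $\varepsilon_0>0$. The polynomial range $\delta=O(\varepsilon/n)$ of Belloni et al. (2015) is therefore a special case, although their exponent is much smaller than ours.

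*Arbitrary wells.* Let $g$ be continuous and convex, and let $f=\min(g,f_1,\dots,f_{N-1})$, where the $f_i$ are Borel and bounded below. If $|\{f_i\le t\}|\le|\{g\le t\}|$ for all $i$ and $t$, then $f$ has share $1/N$. For example, $f_i$ may be $g$ composed with any volume-preserving map of $S$.

For a continuous instance, take $S=[-1,1]^n$, $0<c\le1/4$, and
$$g=\|x\|_\infty,\qquad f_1=c+1-\min_i|x^i|,\qquad f_2=\tfrac14+2n4^n\big|\,\|x\|_\infty-\tfrac12\big| .$$
For $0\le t\le1$, the sublevel sets of $g$ and $f_1$ have volumes $t^n$ and $\max(t-c,0)^n$. That of $f_2$ is empty for $t<1/4$ and has volume at most $4^{-n}$ otherwise. So $\kappa=1/3$, $V=1$ and $\rho=2\sqrt n$. This function has three notable properties.

- All $2^n$ vertices are strict local minimizers, with value $c$.
- Every convex function differs from $f$ by at least $1/8$ somewhere. To see this, compare the values $0$, $1/3$ and $c$ at $0$, $a/3$ and a vertex $a$.
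- We have $f\le1/4$ where $\|x\|_\infty=1/2$, and $f=1/3$ where $\|x\|_\infty=1/3$. So a continuous descent path from a uniform start reaches the global minimizer with probability at most $2^{-n}$.

Theorem 6 minimizes this function in $\tilde O(n^{11})$ evaluations.

The linear dependence on $1/\kappa$ in Theorem 6 cannot be improved.

**PROPOSITION 9.** *Let $S=[0,1]^n$ and $\kappa=2^{-j}$ with $1\le j\le n$. There is a family of Lipschitz functions that satisfy A1–A3 with $V=3$, $\varepsilon_0=0$ and $g^*=\min f=0$, and whose sets $\{g\le t\}$, $t\ge1/16$, have elongation at most $64\sqrt n$, with the following property. If a randomized algorithm makes at most $N$ evaluations and, for each member, outputs a point with $f\le1/2$ with probability at least $1/2$, then $N\ge1/(2\kappa)-1$.*

*Proof.* For $a\in\{1/4,3/4\}^j$, let $g_a(x)=4\max_{i\le j}|x^i-a^i|$ and $f_a=\min(g_a,1)$. The sublevel sets of the two functions agree for $t<1$, and $|\{g_a\le1\}|=\kappa$. This gives A3. For $t\ge1/16$, the set $\{g_a\le t\}$ contains a ball of radius $1/64$.

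The sets $\{f_a<1\}$ are disjoint. Fix the random choices of the algorithm and answer every query with 1. The queries and the output meet at most $N+1$ of these sets. For every other $a$, the run on $f_a$ is the same and fails. The success probability averaged over $a$ is thus at most $(N+1)\kappa$. □

## 5. Final Remarks

The proofs use $f$ outside the core in only two ways. Additional sublevel volume adds nonnegative terms to the energy, so it cannot make an excursion less likely to reach the bottom. It can make excursions longer, but on average only in proportion to its volume. Both facts rest on reversibility, and hence on letting the reference value rise as well as fall.

The exponents of $n$ are large and have not been optimized, and we report no numerical tests. For functions known to be convex or uniformly near convex, the methods cited in Section 2 are much faster. The hypothesis is also one-sided: $f$ may lie arbitrarily far below $g$, but not above it. We do not know whether a single algorithm can be both linear in $1/\kappa$ and free of the elongation $\rho$.
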